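\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\bbE{\mathbb{E}}
\def\a{{\bf a}}
\def\bb{{\bf b}}
\def\bd{{\bf d}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\s{{\bf s}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\A{{\bf A}}
\def\D{{\bf D}}
\def\E{{\bf E}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\bxi{{\bm\xi}}
\def\om{{\bm\omega}}
\def\kS{k_{\mathcal S}}
\def\calF{\mathcal{F}}
\def\calN{\mathcal{N}}
\def\ph{\varphi}
\def\sign{{\rm sign}}
\def\supp{{\rm supp}}

\title{Computational Threshold for Self-Taught Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
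\maketitle

\begin{abstract}
In self-taught learning, a dictionary is estimated from unlabeled source data and then used to encode the inputs of a supervised target task.
Known learning bounds show that this works when the source sample is large, but not that the source sample is needed.
We determine how many unlabeled samples an efficient learner needs.
Consider the sparse model with $m>d$ incoherent atoms in $\R^d$, noise energy $\sigma^2$, source sparsity $\kS$, and target codes whose norm is bounded by $B\ge d$ and whose sparsity is within a polylogarithmic factor of the incoherence limit.
The threshold is $N^*=\sigma^2B^2m/(d\kS)$.
With $N^*\log^2d$ unlabeled samples, sparse coding predicts a coefficient of the code from $\log^2d$ labels.
With $N^*d^{-\epsilon}$ unlabeled samples, no polynomial-time algorithm beats random guessing in the worst case, whatever polynomial number of labels it uses.
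The lower bound assumes the subexponential hardness of learning with errors, and it is unconditional for statistical query algorithms.
It is purely computational, since an unrestricted learner needs no source data.
The proof uses the fact that sparse decoding takes a majority vote along a linear dependency among atoms.
The same idea gives hard supervised tasks for random overcomplete dictionaries, even with $m=d+1$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Labeled data for a task of interest are often scarce, while unlabeled data from other distributions are cheap.
{\it Self-taught learning} (\citet{raina2007}) uses such data in two stages.
It first estimates a dictionary from unlabeled source samples.
It then replaces each target input by its sparse code in that dictionary and trains a linear predictor on the codes.
\citet{kumagai2016} analyzed this procedure as an instance of parameter transfer.
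In his model, source and target samples are noisy sparse combinations of the same incoherent atoms, and the two distributions of coefficients may be unrelated.
His learning bound consists of a term of order $n^{-1/2}$, for $n$ labeled samples, and of terms that measure the error of the dictionary estimated from $N$ unlabeled samples.

An upper bound of this kind leaves three questions open.
First, it does not show that the source is of any use.
Target samples are generated by the same dictionary and also carry labels, so a learner with enough of them might do without a source.
Second, it does not say how large $N$ must be.
The dictionary terms of the bound do not decrease with $n$, but this might be a defect of freezing the dictionary, which fine-tuning would repair.
Third, it does not explain what could be difficult about a label that is a linear function of the code.

In this paper we answer these questions for the simplest linear label, a single coefficient of the code.
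We find a threshold $N^*$ for the number of unlabeled samples.
Just above it, the two-stage procedure succeeds with polylogarithmically many labels.
A factor $d^{\epsilon}$ below it, every polynomial-time algorithm fails on some instance, even with an arbitrary polynomial number of labels.
Thus labeled target data cannot replace unlabeled source data, and no efficient form of fine-tuning or joint training needs substantially fewer source samples than a frozen dictionary does.
The difficulty comes from linear dependence among the atoms.
Without it, a coefficient is a linear function of the noiseless input.
With a single dependency, a coefficient can be the decryption of a ciphertext stored in the input.

The rest of this section discusses earlier work.
Section \ref{sec:main} states the threshold and reduces the lower bound to a theorem on hiding functions in sparse codes.
Section \ref{sec:hide} proves that theorem and extends the hardness of supervised learning to general dictionaries.
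Section \ref{sec:con} concludes.
The appendices prove three lemmas and the upper bounds.

\subsection{Related Work}

Learning bounds for prediction from sparse codes were given by \citet{mehta2013}, \citet{maurer2013} and \citet{kumagai2016}.
Efficient dictionary learning from random sparse codes is due, among others, to \citet{arora2014}, \citet{agarwal2017} and \citet{arora2015}.
Our upper bound combines the overlap method of the first two of these papers with the sup-norm analysis of the LASSO by \citet{lounici2008}.
Our main contribution is the matching lower bound.

Several benefits of unlabeled data have been proved in other models.
\citet{ge2024} show that pretraining reduces the number of labels.
\citet{azar2024} give low-degree evidence of a computational benefit in sparse Gaussian classification, where polynomially more labels would also solve the problem.
\citet{jones2025} separate pretrained from random initialization for stochastic gradient descent on single-index models.
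\citet{karchmer2024} separates multimodal from unimodal learning using tasks built from cryptographic protocols.
To our knowledge, no earlier result shows that the source sample of the sparse model is necessary for all efficient algorithms, or determines its size.

The same model is now used for features stored in superposition in neural networks.
\citet{garg2026} quantify when such features can be read by a linear map.
\citet{barin2026} find experimentally that sparse coding with an accurate dictionary succeeds where linear probes fail.
Our lower bounds apply to efficiently trained probes of any form.

The proof borrows three tools.
Lemma \ref{lem:poly} is a variant of the probabilistic polynomials of \citet{alman2015,alman2017}; \citet{daniely2016} used a similar interpolation to prove hardness of learning halfspaces.
The use of the decryption function of \citet{regev2009} as a hard concept follows \citet{klivans2009}.
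Hiding a distribution under Gaussian noise by matching moments is a standard method in statistics (see \citet{wu2020}).
The new step is to make sparse decoding evaluate these polynomials while neither the target inputs nor the source samples reveal them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Threshold for the Number of Unlabeled Samples}\label{sec:main}

\subsection{Problem Setting of Self-Taught Learning}

A {\it dictionary} is a matrix $\D=[\bd_1,\ldots,\bd_m]\in\R^{d\times m}$ whose columns, the {\it atoms}, have unit norm.
We write $\|\cdot\|_{1,2}$ for the largest Euclidean norm of a column and $\|\cdot\|_F$ for the Frobenius norm.
The sparse representation of $\x$ is
\[
\ph_{\D}(\x)\in\mathop{\rm argmin}_{\z\in\R^m}\ \frac12\|\x-\D\z\|_2^2+\lambda\|\z\|_1 .
\]

\begin{ass}[Model]\label{ass:model}
There is an unknown dictionary $\D^*$ with $|\langle\bd_i,\bd_j\rangle|\le\kappa$ for $i\ne j$.
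Samples are independent and have the form $\x=\D^*\a+\bxi$, where $\bxi\sim\calN(0,\sigma^2\I/d)$ is independent of the code $\a$.
\end{ass}

\begin{ass}[Source]\label{ass:source}
A source code has a uniformly random support of size $\kS$, on which its entries are independent uniform signs.
Source samples are unlabeled.
\end{ass}

We call a code {\it admissible} if it has at most $k$ non-zero entries, these have absolute value at least $1$, and $\|\a\|_2\le B$.

\begin{ass}[Target]\label{ass:target}
Target codes follow an arbitrary unknown distribution on admissible codes.
For a fixed unknown index $j^*$, the coefficient $a_{j^*}$ is always $\pm1$, and the label is $y=a_{j^*}$.
\end{ass}

All limits are taken as $d\to\infty$.
The noise level $\sigma>0$ is a constant, and $m,\kappa,k,\kS,B,N$ are efficiently computable functions of $d$ known to the learner.

\begin{ass}[Scaling]\label{ass:scale}
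For a constant $c>0$,
\[
d<m\le d^{1/c},\quad B\le d^{1/c},\quad \frac{\log d}{\sqrt d}\le\kappa\le d^{-c},\quad
\frac{1}{(\log d)^{1/c}}\le k\kappa\le\frac1{16},\quad 1\le\kS\le\kappa^{-1/5}.
\]
\end{ass}

These instances satisfy Assumptions 1--4 of \citet{kumagai2016} with $\mu=\kappa\sqrt d$ and $C=1$, as well as the sparsity condition of his margin bound.
A typical choice is $m=2d$, $\mu=\log d$ and $k=\lfloor\sqrt d/\log^2d\rfloor$.

A {\it learner} receives $N$ source samples and $n$ labeled target samples and outputs a classifier.
It is {\it efficient} if both it and the classifier run in time polynomial in $d$.
In particular, $n$ may be any polynomial, so access to unlabeled target samples is included.
As usual, real numbers are handled to polynomially many bits.
The {\it error} of a learner is the probability that it mislabels a fresh target sample, taken over all samples and its own randomness.
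Its {\it worst-case error} is the supremum over the instances that satisfy Assumptions \ref{ass:model}--\ref{ass:target}.

We use the following form of the learning with errors (LWE) assumption.

\begin{ass}[LWE]\label{ass:lwe}
There are $\beta\in(0,1/2]$, a power of two $q\le r^{O(1)}$ and a distribution $\chi$ on the integers in $(-q/4,q/4)$ with the following property.
Let $\s_0\in\Z_q^r$ be uniform.
No algorithm running in time $\exp(r^{1/2+\beta})$ distinguishes, with constant advantage for all large $r$, independent samples $(\bm\alpha,\langle\s_0,\bm\alpha\rangle+e)$ with $\bm\alpha$ uniform and $e\sim\chi$ from independent uniform elements of $\Z_q^{r+1}$.
\end{ass}

For $q$ of order $r^2$ and a truncated discrete Gaussian of width $r$, the known attacks take time exponential in $r$.
Subexponential lattice assumptions are common in learning theory (e.g., \citet{tiegel2023}).

\subsection{Upper and Lower Bounds}

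We set
\[
N^*:=\frac{\sigma^2B^2m}{d\,\kS}.
\]

\begin{thm}[Computational Threshold]\label{thm:main}
Suppose that Assumption \ref{ass:scale} holds, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] Let $B\ge d$ and $N\ge N^*\log^2d$.
There is an efficient learner with $n=\lceil\log^2d\rceil$ and worst-case error $o(1)$.
It computes an estimate $\widehat\D$ from the source samples alone and then applies a linear classifier to $\ph_{\widehat\D}(\x)$.
\item[(ii)] Let $B\ge\sqrt k\,d^{\epsilon}$ and $0\le N\le N^*d^{-\epsilon}$.
Under Assumption \ref{ass:lwe}, there is no efficient learner whose worst-case error is at most $1/2-\gamma$ for a constant $\gamma>0$ and all large $d$.
\end{enumerate}
\end{thm}

For $B\ge d$, the two parts match up to an arbitrarily small power of $d$.
For smaller $B$, part (i) still applies with $B$ replaced by $d$.
Hence self-taught learning is separated from supervised and semi-supervised learning whenever $B\ge\sqrt k\,d^\epsilon$.

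For a broad class of algorithms no assumption is needed.
A {\it statistical query learner} reads the source samples and may compute without limit, but it accesses the target only through queries.
A query is a function $\phi(\x,y)\in[-1,1]$, and the answer is any number within a given tolerance of $\bbE\,\phi(\x,y)$.

\begin{thm}[Statistical Query Bound]\label{thm:sq}
Suppose that Assumption \ref{ass:scale} holds, and fix $\epsilon>0$ and $\beta\in(0,1)$.
Let $B\ge\sqrt k\,d^\epsilon$, $N\le N^*d^{-\epsilon}$ and $T=\exp((\log d)^{2-\beta})$.
Every statistical query learner that makes at most $T$ queries of tolerance $1/T$ has worst-case error at least $1/2-o(1)$.
\end{thm}

Neither the restriction on computation nor the condition on $B$ can be removed from the lower bounds.

\begin{prop}[Learning without a Source]\label{prop:nosource}
Under Assumption \ref{ass:scale}, worst-case error $o(1)$ is attained with $N=0$
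\begin{enumerate}
\item[(a)] by an exponential-time learner with $n=\lceil md\log^2d\rceil$, and
\item[(b)] by an efficient learner if $B\le8\sqrt k$.
\end{enumerate}
\end{prop}

Theorem \ref{thm:main}(i) and Proposition \ref{prop:nosource} are proved in Appendix \ref{app:upper}.

\subsection{Proof of Lower Bounds}

Let $\calF_{r,q}$ be the set of functions $f(\om)=F(\langle\s,\om\rangle)$ on $\Z_q^r$, where $\s\in\Z_q^r$ and $F:\Z_q\to\{\pm1\}$.
The next theorem says that one fixed family of signals can carry any of these functions as a coefficient, and that the source does not reveal which one it carries.

\begin{thm}[Hidden Coefficient]\label{thm:hide}
Suppose that Assumption \ref{ass:scale} holds, and fix $\epsilon>0$ and $\beta\in(0,1)$.
Let $B\ge\sqrt k\,d^\epsilon$, $N\le N^*d^{-\epsilon}$ and $r=O((\log d)^{2-\beta})$, and let $q\le(\log d)^{O(1)}$ be a power of two.
There are a map $\bar\x:\Z_q^r\to\R^d$ and a distribution $P_0$ on $(\R^d)^N$, respectively computable and samplable in time polynomial in $d$, and for each $f\in\calF_{r,q}$ a random dictionary $\D_f$, such that the following hold uniformly in $f$.
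\begin{enumerate}
\item[(a)] With probability $1-o(1)$, the coherence of $\D_f$ is at most $\kappa$, and every $\om\in\Z_q^r$ has an admissible code $\a(\om)$ with
\[
\D_f\,\a(\om)=\bar\x(\om),\qquad a_1(\om)=f(\om).
\]
\item[(b)] The joint law of $N$ source samples generated by $\D_f$, averaged over $\D_f$, is within $o(1)$ of $P_0$ in total variation.
\end{enumerate}
\end{thm}

We prove Theorem \ref{thm:hide} in Section \ref{sec:hide}.

\begin{proof}[{\bf [Proof of Theorem \ref{thm:main}(ii)]}]
Suppose that such a learner exists.
Given an LWE problem of dimension $r$, set $d=\lceil\exp(r^{1/(2-\beta)})\rceil$ and apply Theorem \ref{thm:hide} to $\Z_q^{r+1}$.
For each given sample, draw a uniform label $y\in\{\pm1\}$, and obtain $\om$ from the sample by adding $q/2$ to its last coordinate if $y=-1$.
Form the target sample $(\bar\x(\om)+\bxi,y)$.
Run the learner on these target samples and on source samples drawn from $P_0$, and accept if it predicts the label of one more target sample.
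This takes time $\exp(O(r^{1/(2-\beta)}))$, and $1/(2-\beta)<1/2+\beta$.

If the given samples are uniform, then $y$ is independent of $\om$, and we accept with probability $1/2$.

If they are LWE samples, condition on $\s_0$.
Put $\s=(-\s_0,1)$, and let $F$ equal $1$ exactly on the residues of the integers in $(-q/4,q/4)$.
Then $y=f(\om)$ for $f=F(\langle\s,\cdot\rangle)$.
By (b), generating the source samples from $\D_f$ instead of $P_0$ changes the acceptance probability by $o(1)$.
After this change, on the event in (a), the learner faces a valid instance with dictionary $\D_f$, target codes $\a(\om)$ and $j^*=1$.
So we accept with probability at least $1/2+\gamma-o(1)$, which contradicts Assumption \ref{ass:lwe}.
\end{proof}

\begin{proof}[{\bf [Proof of Theorem \ref{thm:sq}]}]
Apply Theorem \ref{thm:hide} with $q=2$ and $r=\lceil(\log d)^{2-\beta/2}\rceil$.
Let $\om$ be uniform, and let $f_\s(\om)=(-1)^{\langle\s,\om\rangle}$ for a uniform $\s$.
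At a cost of $o(1)$, draw the source samples from $P_0$, so that they are independent of $\s$.
Fix them and the randomness of the learner.

For a query $\phi$, write $\bbE_\bxi\,\phi(\bar\x(\om)+\bxi,y)=\phi_0(\om)+y\phi_1(\om)$.
Let the oracle answer $\bbE\,\phi_0$ whenever this is within the tolerance, that is, whenever $|\bbE\,\phi_1f_\s|\le1/T$.
By Parseval's identity, this fails for at most $T^2$ values of $\s$.
Consider the run in which every answer is $\bbE\,\phi_0$, and let $\widehat y$ be its output.
Treat $y\widehat y(\x)$ as one more query.
Except with probability $(T+1)T^22^{-r}=o(1)$ over $\s$, this run is the actual run and $\widehat y$ has error at least $1/2-1/(2T)$.
The average error is therefore at least $1/2-o(1)$.
By (a), the same bound holds for some valid instance.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hiding a Function in a Sparse Code}\label{sec:hide}

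Suppose that $K$ atoms satisfy $\bu_1+\cdots+\bu_K=0$, and consider the signal $-\sum_jc_j\bu_j$.
For every real $t$, it has the code $(t-c_j)_j$.
If most of the numbers $c_j$ are equal, the sparse code is the one in which $t$ is their common value.
When $c_1=0$, this value is the first coefficient.
So sparse decoding takes a majority vote.

In Section \ref{sec:voters} we construct voters $c_j$ that are linear in a known feature vector and mostly agree with $f$.
In Section \ref{sec:dict} we cancel the signal that they produce by slightly tilting other atoms.
In Section \ref{sec:sim} we show that the source samples do not reveal the tilts.
Throughout, $r$ and $q=2^J$ are as in Theorem \ref{thm:hide} and $d$ is large.

\subsection{Random Linear Predictors}\label{sec:voters}

\begin{lem}[Probabilistic Polynomials]\label{lem:poly}
Let $(\log d)^{-O(1)}\le\delta\le1/2$.
There are $p,H=d^{o(1)}$ and an explicit map $\bb:\Z_q^r\to\{\pm1\}^p$ with the following property.
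For each $f\in\calF_{r,q}$ there is a distribution $\pi'_f$ on vectors $\bv\in\R^p$ with $\|\bv\|_2\le H$ such that, for every $\om$, the number $\langle\bv,\bb(\om)\rangle$ is always an integer and equals $f(\om)$ with probability at least $1-\delta$.
\end{lem}

The source samples give the learner a noisy view of many independent vectors $\bv$.
Averaging them would reduce the noise and reveal the mean of $\pi_f'$.
To reach the sharp threshold, we remove the dependence on $f$ from all low moments.

\begin{lem}[Masking]\label{lem:mask}
In the setting of Lemma \ref{lem:poly}, fix an integer $M\ge1$.
There are distributions $\pi_0$ and $\pi_f$ $(f\in\calF_{r,q})$ on a ball of radius $\tau=d^{o(1)}$ centered at $0$ in $\R^p$ with the following properties.
The distribution $\pi_0$ is efficiently samplable, and each $\pi_f$ has the same moments as $\pi_0$ up to degree $M$.
For $\bv\sim\pi_f$ and every $\om$, the number $\langle\bv,\bb(\om)\rangle$ is always an integer and equals $f(\om)$ with probability at least $1-2\delta$.
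\end{lem}

\begin{lem}[Gaussian Smoothing]\label{lem:tv}
Let $\pi$ and $\tilde\pi$ be distributions on $\{\|\bv\|_2\le\tau\}$ with equal moments up to degree $M$.
For $\varsigma\ge\tau$, their convolutions with $\calN(0,\varsigma^2\I)$ are within $2(\tau/\varsigma)^{M+1}$ in total variation.
\end{lem}

The three lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Construction of the Dictionary}\label{sec:dict}

We apply Lemma \ref{lem:mask} with $\delta=k\kappa/32$ and $M=\lceil3/\epsilon\rceil$, and set
\[
K:=\lceil1/\kappa\rceil+1,\qquad h:=\Big\lfloor\frac{k}{2p}\Big\rfloor,\qquad \rho:=\frac{B}{2\sqrt k}.
\]
By Assumption \ref{ass:scale} and the condition on $B$,
\begin{equation}\label{eq:sizes}
d^{c-o(1)}\le k\le K\le\sqrt d,\qquad h\ge Kd^{-o(1)},\qquad \rho\ge d^\epsilon/2 .
\end{equation}
Let $\V\in\R^{K\times p}$ have first row zero and its other rows drawn independently from $\pi_f$.
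We denote its $l$-th column by $\V_l$.
The dictionary $\D_f$ has three kinds of atoms.
\begin{itemize}
\item The first $K$ atoms $\U=[\bu_1,\ldots,\bu_K]$ form a fixed regular simplex.
Thus $\U{\bf1}=0$, $\langle\bu_i,\bu_j\rangle=-1/(K-1)$ for $i\ne j$, and the operator norm of $\U$ is at most $\sqrt2$.
\item Fix orthonormal vectors $\e_{l,i}$ $(1\le l\le p,\ 1\le i\le h)$ that are orthogonal to the simplex.
The {\it carrier} atoms are
\[
\bd_{l,i}:=\frac{\e_{l,i}+\z_l}{\nu_l},\qquad \z_l:=\frac{\U\V_l}{h\rho},\qquad \nu_l:=\sqrt{1+\|\z_l\|_2^2}.
\]
\item The other $m-K-ph$ atoms, the {\it fillers}, are independent uniform unit vectors orthogonal to all $\bu_j$ and $\e_{l,i}$.
They are independent of $\V$.
\end{itemize}

\begin{proof}[{\bf [Proof of Theorem \ref{thm:hide}(a)]}]
We first check the coherence.
The entries of $\V$ are bounded by $\tau$, so (\ref{eq:sizes}) gives
\begin{equation}\label{eq:tilt}
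\|\z_l\|_2^2\le\frac{2K\tau^2}{h^2\rho^2}\le\frac{d^{o(1)}}{K\rho^2}\le\kappa,
\qquad
|\langle\bu_j,\z_l\rangle|\le\frac{2\tau}{h\rho}\le\frac{d^{o(1)}}{K\rho}\le\kappa .
\end{equation}
The first bound controls the inner product of two carriers, and the second that of a carrier and a simplex atom.
Within the simplex we have $1/(K-1)\le\kappa$.
The fillers lie in a space of dimension at least $d/2$, so with probability $1-o(1)$ all their inner products are $O(\sqrt{\log m/d})\le\kappa$ in absolute value.

Next we define $\a(\om)$.
Its coefficients on the simplex are
\[
\g(\om):=f(\om){\bf1}-\V\bb(\om),
\]
its coefficient on $\bd_{l,i}$ is $\rho\nu_lb_l(\om)$, and it vanishes on the fillers.
Since the first row of $\V$ is zero, $a_1(\om)=f(\om)$.
Since $\U{\bf1}=0$,
\[
\D_f\,\a(\om)=-\U\V\bb(\om)+\rho\sum_{l,i}b_l(\om)(\e_{l,i}+\z_l)=\rho\sum_{l,i}b_l(\om)\e_{l,i}=:\bar\x(\om).
\]
The right-hand side depends on neither $f$ nor $\V$.

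It remains to show admissibility.
For a fixed $\om$, the entries $g_2(\om),\ldots,g_K(\om)$ are independent, and the expected number of non-zero ones is at most $2\delta(K-1)\le k/8$.
By the Chernoff bound, this number exceeds $k/4$ with probability at most $e^{-k/24}$.
There are only $q^r=\exp((\log d)^{O(1)})$ inputs.
So with probability $1-o(1)$, every $\a(\om)$ has at most $k/4+1+ph\le k$ non-zero entries.
The entries of $\g(\om)$ are integers and the carrier coefficients have absolute value at least $\rho\ge1$.
Finally,
\[
\|\a(\om)\|_2^2\le2ph\rho^2+k(1+\tau\sqrt p)^2\le B^2/4+kd^{o(1)}\le B^2 .\qedhere
\]
\end{proof}

\subsection{Simulation of Source Samples}\label{sec:sim}

Let $\bar\D(\V)$ be the matrix obtained from $\D_f$ by replacing each carrier with the unnormalized vector $\e_{l,i}+\z_l$.
It is an affine function of $\V$.
We define $P_0$ as the law of $N$ source samples generated by $\bar\D(\V)$ when rows $2,\ldots,K$ of $\V$ are drawn independently from $\pi_0$.
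This law is efficiently samplable and does not depend on $f$.

\begin{proof}[{\bf [Proof of Theorem \ref{thm:hide}(b)]}]
Assume $N\ge1$.
We prove the claim with the source codes and the fillers appended to the samples, which can only increase the distance.

First we replace $\D_f$ by $\bar\D(\V)$.
Each carrier moves by $\nu_l-1\le\|\z_l\|_2^2$.
A source code satisfies $\bbE\,\a\a^\top=(\kS/m)\I$.
Hence, for a fixed $\V$, the Kullback--Leibler divergence between the two laws is
\[
\frac{d}{2\sigma^2}\cdot\frac{N\kS}{m}\,\|\D_f-\bar\D(\V)\|_F^2
=\frac{NB^2}{2N^*}\,\|\D_f-\bar\D(\V)\|_F^2
\le 2k\rho^2\cdot k\cdot\frac{d^{o(1)}}{K^2\rho^4}=o(1),
\]
where we used (\ref{eq:sizes}) and (\ref{eq:tilt}).
By Pinsker's inequality, the replacement costs $o(1)$ in total variation.

Now condition on the source codes and the fillers, which are independent of $\V$.
Let $\bar\A\in\R^{p\times N}$ be the matrix whose column for a source code $\a$ has entries $\sum_ia_{l,i}$, $1\le l\le p$.
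After the known terms are subtracted, the matrix of source samples is
\begin{equation}\label{eq:obs}
\mathcal L(\V)+\frac{\sigma}{\sqrt d}\,\G,\qquad \mathcal L(\V):=\frac{\U\V\bar\A}{h\rho},
\end{equation}
where $\G$ has independent standard Gaussian entries.
We have $\bbE\|\bar\A\|_F^2=Nph\kS/m$.
By Markov's inequality, with probability at least $1-1/\log d$ the operator norm of $\mathcal L$ with respect to $\|\cdot\|_F$ satisfies
\[
\frac{d}{\sigma^2}\|\mathcal L\|^2\le\frac{d}{\sigma^2}\cdot\frac{2Nph\kS\log d}{mh^2\rho^2}
=\frac{N}{N^*}\cdot\frac{8pk\log d}{h}\le d^{-\epsilon+o(1)} .
\]
Put $\varsigma=d^{\epsilon/3}$.
On this event, $(\sigma^2/d)\I-\varsigma^2\mathcal L\mathcal L^\top$ is positive semidefinite.
Therefore (\ref{eq:obs}) can be generated from $\V+\varsigma\G'$, with $\G'$ standard Gaussian, by applying $\mathcal L$ and adding independent Gaussian noise of that covariance.
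The rows of $\V+\varsigma\G'$ are independent.
By Lemmas \ref{lem:mask} and \ref{lem:tv}, changing $\pi_f$ to $\pi_0$ changes the law of this matrix by at most
\[
2K(\tau/\varsigma)^{M+1}\le d^{1/2-\epsilon(M+1)/3+o(1)}=o(1).
\]
The same bound then holds for the source samples.
\end{proof}

\begin{rem}[Fine-Tuning]
{\rm
The proof allows the learner to be given the dictionary $\bar\D(0)$ and all source codes.
By (\ref{eq:tilt}), $\|\bar\D(0)-\D_f\|_{1,2}\le d^{o(1)}/B$.
So an efficient learner can fail even when it starts this close to the true dictionary and has polynomially many labels.
In contrast, in the same range of $B$, any frozen dictionary within $1/(20B\sqrt k)$ of $\D^*$ succeeds, by Lemma \ref{lem:lasso} below.
The permissible radius of perturbation in \citet{kumagai2016} shrinks with the norm of the input.
We see that some such radius is needed by every efficient algorithm.
}
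\end{rem}

\subsection{Hardness for General Dictionaries}

When there are no source samples, the simplex can be replaced by any linear dependency, and the tilts by a rotation.
Here we drop the noise and the requirement that non-zero coefficients be at least $1$.

\begin{thm}[One Dependency Suffices]\label{thm:any}
Fix $c,\gamma>0$.
For each $d$, let $\D_0$ be any dictionary in $\R^d$ that contains a minimal linearly dependent set of $K\ge d^c$ atoms, and let $K/(\log d)^{1/c}\le k\le K$.
Let ${\bf O}$ be an unknown uniformly random orthogonal matrix.
Under Assumption \ref{ass:lwe}, no efficient learner without source samples has the following property for all large $d$:
for every $j^*$ and every distribution of $k$-sparse codes with $a_{j^*}\in\{\pm1\}$ and $\|\D_0\a\|_2\le d^2$, it predicts $y=a_{j^*}$ from $\x={\bf O}\D_0\a$ with error at most $1/2-\gamma$ on average over ${\bf O}$.
\end{thm}

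\begin{proof}
Write the dependency as $\sum_{j\in Z}\eta_j\bd_j=0$ with $|Z|=K$, and normalize it so that $\eta_{j^*}=\max_j|\eta_j|=1$.
Apply Lemma \ref{lem:poly} with $\delta=k/(8K)$.
Given $f$, let $\bv_{j^*}=0$ and draw the other $\bv_j$, $j\in Z$, independently from $\pi_f'$.
Define a code supported on $Z$ by
\[
g_j(\om):=\eta_j\big(f(\om)-\langle\bv_j,\bb(\om)\rangle\big).
\]
By the Chernoff and union bounds of Section \ref{sec:dict}, we can fix the $\bv_j$ so that every $\g(\om)$ has at most $k/4+1$ non-zero entries.
We have $\D_0\g(\om)={\bf R}\bb(\om)$, where ${\bf R}=-\sum_j\eta_j\bd_j\bv_j^\top$ has operator norm at most $\rho:=KH$.

Choose $S\subset Z\setminus\{j^*\}$ with $|S|=p$.
By minimality, the atoms in $S$ are linearly independent.
Let the columns of ${\bf Q}\in\R^{d\times p}$ be an orthonormal basis of their span, and put
\[
{\bf R}_\perp:=(\I-{\bf Q}{\bf Q}^\top){\bf R},\qquad
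{\bf W}:=\rho^{-1}\Big({\bf R}_\perp+{\bf Q}\big(\rho^2\I-{\bf R}_\perp^\top{\bf R}_\perp\big)^{1/2}\Big).
\]
Then ${\bf W}^\top{\bf W}=\I$, and the columns of $\rho{\bf W}-{\bf R}$ lie in the span of the atoms in $S$.
By changing $\g(\om)$ on $S$ only, we thus obtain a $k$-sparse code $\a(\om)$ with
\[
\D_0\a(\om)=\rho{\bf W}\bb(\om),\qquad a_{j^*}(\om)=f(\om).
\]
Since $K\le d+1$, this signal has norm $\rho\sqrt p\le d^2$.
For every $f$ and $\D_0$, the matrix ${\bf O}{\bf W}$ is uniformly distributed over the $d\times p$ matrices with orthonormal columns.
We can therefore draw one such matrix ${\bf W}'$ and repeat the reduction of Theorem \ref{thm:main}(ii) with $\rho{\bf W}'\bb(\om)$ in place of $\bar\x(\om)+\bxi$.
\end{proof}

For example, let $\D_0$ have $m$ independent uniform atoms, where $d<m\le d^{O(1)}$, and let $k=\lfloor d/\log^2d\rfloor$.
Almost surely, any $d+1$ atoms form a minimal dependent set, and ${\bf O}\D_0$ has the same law as $\D_0$.
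The reduction does not use $\D_0$, so the lower bound holds on average over a uniformly random dictionary, for code distributions that depend on its Gram matrix.
With high probability, a learner who knows this dictionary recovers every $k$-sparse code by linear programming (\citet{candes2005}).
With $m\le d$, the task is linear regression.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}

We showed that unlabeled source data are a computational necessity in the sparse model of self-taught learning, although they are not a statistical one.
For $B\ge d$, an efficient learner needs $\sigma^2B^2m/(d\kS)$ of them, up to an arbitrarily small power of $d$, and sparse coding with a frozen dictionary attains this number (Theorem \ref{thm:main}).

The results have three limits.
They concern worst-case target distributions whose sparsity is within a polylogarithmic factor of $1/\kappa$, and we do not know whether the source remains necessary when $k\kappa$ is polynomially small.
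The lower bounds on time and queries are superpolynomial but only quasi-polynomial.
For $\sqrt k\,d^\epsilon\le B<d$, we know that the source is needed, but our bounds on its size do not match.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
{\small
\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2017)]{agarwal2017} A.~Agarwal, A.~Anandkumar and P.~Netrapalli. A clustering approach to learning sparsely used overcomplete dictionaries. {\it IEEE Transactions on Information Theory}, 2017.
\bibitem[Alman and Williams(2015)]{alman2015} J.~Alman and R.~Williams. Probabilistic polynomials and Hamming nearest neighbors. {\it FOCS}, 2015.
\bibitem[Alman and Williams(2017)]{alman2017} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. {\it STOC}, 2017.
\bibitem[Arora et~al.(2014)]{arora2014} S.~Arora, R.~Ge and A.~Moitra. New algorithms for learning incoherent and overcomplete dictionaries. {\it COLT}, 2014.
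\bibitem[Arora et~al.(2015)]{arora2015} S.~Arora, R.~Ge, T.~Ma and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. {\it COLT}, 2015.
\bibitem[Azar and Nadler(2024)]{azar2024} E.~Azar and B.~Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. {\it NeurIPS}, 2024.
\bibitem[Barin-Pacela et~al.(2026)]{barin2026} V.~Barin-Pacela, S.~Joshi, I.~Camacho, S.~Lacoste-Julien and D.~Klindt. Stop probing, start coding: why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744, 2026.
\bibitem[Cand\`es and Tao(2005)]{candes2005} E.~Cand\`es and T.~Tao. Decoding by linear programming. {\it IEEE Transactions on Information Theory}, 2005.
\bibitem[Daniely(2016)]{daniely2016} A.~Daniely. Complexity theoretic limitations on learning halfspaces. {\it STOC}, 2016.
\bibitem[Garg et~al.(2026)]{garg2026} N.~Garg, J.~Kleinberg and K.~Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
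\bibitem[Ge et~al.(2024)]{ge2024} J.~Ge, S.~Tang, J.~Fan and C.~Jin. On the provable advantage of unsupervised pretraining. {\it ICLR}, 2024.
\bibitem[Jones-McCormick et~al.(2025)]{jones2025} T.~Jones-McCormick, A.~Jagannath and S.~Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849, 2025.
\bibitem[Karchmer(2024)]{karchmer2024} A.~Karchmer. On stronger computational separations between multimodal and unimodal machine learning. {\it ICML}, 2024.
\bibitem[Klivans and Sherstov(2009)]{klivans2009} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. {\it Journal of Computer and System Sciences}, 2009.
\bibitem[Kumagai(2016)]{kumagai2016} W.~Kumagai. Learning bound for parameter transfer learning. {\it NIPS}, 2016.
\bibitem[Lounici(2008)]{lounici2008} K.~Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. {\it Electronic Journal of Statistics}, 2008.
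\bibitem[Maurer et~al.(2013)]{maurer2013} A.~Maurer, M.~Pontil and B.~Romera-Paredes. Sparse coding for multitask and transfer learning. {\it ICML}, 2013.
\bibitem[Mehta and Gray(2013)]{mehta2013} N.~Mehta and A.~Gray. Sparsity-based generalization bounds for predictive sparse coding. {\it ICML}, 2013.
\bibitem[Raina et~al.(2007)]{raina2007} R.~Raina, A.~Battle, H.~Lee, B.~Packer and A.~Ng. Self-taught learning: transfer learning from unlabeled data. {\it ICML}, 2007.
\bibitem[Regev(2009)]{regev2009} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. {\it Journal of the ACM}, 2009.
\bibitem[Tiegel(2023)]{tiegel2023} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. {\it COLT}, 2023.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics}, 2012.
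\bibitem[Wu and Yang(2020)]{wu2020} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Annals of Statistics}, 2020.
\end{thebibliography}
}

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix: Lemmas for Proof of Theorem \ref{thm:hide}}\label{app:lemmas}

\begin{proof}[{\bf [Proof of Lemma \ref{lem:poly}]}]
Put $\ell=\lceil\sqrt{(r/2)\log(2J/\delta)}\rceil$, and let $W$ be the set of integers in $[0,r]$ within distance $\ell$ of $r/2$.
Let $\bb(\om)$ list all parities of at most $2\ell J^2$ of the $rJ$ bits of $\om$, as $\pm1$ values.
Then $p\le(rJ+1)^{2\ell J^2}$.
Set $H=((2\ell+1)r^{2\ell})^J$.
Both $\log p$ and $\log H$ are at most $(\log d)^{1-\beta/2}(\log\log d)^{O(1)}=o(\log d)$.

Let $f=F(\langle\s,\cdot\rangle)$, and draw $\zeta_1,\ldots,\zeta_r$ independently and uniformly from $\Z_q$.
For $0\le j<J$, let $S_j(\om)$ be the number of indices $i$ for which the $j$-th bit of $(s_i\omega_i+\zeta_i)\bmod q$ is $1$.
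Then
\[
f(\om)=F\Big(\sum_j2^jS_j(\om)-\sum_i\zeta_i\Big).
\]
Let $P$ be the Lagrange polynomial in $(S_0,\ldots,S_{J-1})$ that agrees with the right-hand side on $W^J$.
It has degree at most $2\ell$ in each variable.
Each $S_j$ is a sum of functions of $J$ bits of $\om$.
So $P(S_0(\om),\ldots,S_{J-1}(\om))$ has degree at most $2\ell J^2$ in the bits, and it equals $\langle\bv,\bb(\om)\rangle$ for some $\bv$.
Let $\pi_f'$ be the law of $\bv$.

For a fixed $\om$, each $S_j(\om)$ is binomial with parameters $r$ and $1/2$.
By Hoeffding's inequality, all of them lie in $W$ except with probability $2Je^{-2\ell^2/r}\le\delta$, and in that case $\langle\bv,\bb(\om)\rangle=f(\om)$.

For $W=\{w_0,\ldots,w_1\}$, the univariate Lagrange basis polynomial of the node $w$ is $\binom{S-w_0}{w-w_0}\binom{w_1-S}{w_1-w}$.
At integers $S\in[0,r]$, it takes integer values of absolute value at most $r^{2\ell}$.
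Hence $\langle\bv,\bb(\om)\rangle$ is always an integer of absolute value at most $H$.
Parseval's identity gives $\|\bv\|_2\le H$.
\end{proof}

\begin{proof}[{\bf [Proof of Lemma \ref{lem:mask}]}]
Let $Q_0=1,Q_1,\ldots,Q_M$ be the orthonormal polynomials of the uniform distribution on $\{-M,\ldots,M\}$.
For a multi-index $\alpha$ with $|\alpha|\le M$, put $Q_\alpha(\z)=\prod_{l=1}^pQ_{\alpha_l}(z_l)$.
These at most $(p+1)^M$ polynomials form a basis of the polynomials of degree at most $M$, and they are orthonormal under the uniform distribution $\mathcal U$ on $\{-M,\ldots,M\}^p$.
Each involves at most $M$ coordinates.
So there is a constant $C\ge1$, depending only on $M$, such that each is bounded by $C$ and $C$-Lipschitz on $[-M,M]^p$.

Let $L=\lceil C^2(p+1)^MH/\delta\rceil$, and define
\[
c_\alpha:=\bbE_{\bv\sim\pi_f'}Q_\alpha(\bv/L)-Q_\alpha(0),\qquad
\psi(\z):=1-\frac{1-\delta}{\delta}\sum_{1\le|\alpha|\le M}c_\alpha Q_\alpha(\z).
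\]
Since $|c_\alpha|\le CH/L$, the function $\psi$ is non-negative on the grid.
It has mean $1$, so it is a probability density with respect to $\mathcal U$.

Under $\pi_f$, we draw $\bv\sim\pi_f'$ with probability $1-\delta$, and otherwise set $\bv=L\z$ with $\z$ drawn from the density $\psi$.
Under $\pi_0$, we set $\bv=0$ with probability $1-\delta$, and otherwise $\bv=L\z$ with $\z\sim\mathcal U$.
For $1\le|\alpha|\le M$,
\[
\bbE_{\pi_f}Q_\alpha(\bv/L)=(1-\delta)(c_\alpha+Q_\alpha(0))-(1-\delta)c_\alpha=(1-\delta)Q_\alpha(0)=\bbE_{\pi_0}Q_\alpha(\bv/L).
\]
Thus the moments agree.
Both distributions are supported in the ball of radius $\tau=LM\sqrt p=d^{o(1)}$.
The remaining claims follow from Lemma \ref{lem:poly}, because $L\z$ is an integer vector.
\end{proof}

\begin{proof}[{\bf [Proof of Lemma \ref{lem:tv}]}]
By scaling, we may assume $\varsigma=1$ and $\tau\le1$.
The density of $\pi*\calN(0,\I)$ with respect to $\calN(0,\I)$ is $p_\pi(\z)=\bbE_{\bv\sim\pi}\,e^{\langle\bv,\z\rangle-\|\bv\|_2^2/2}$.
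The Gaussian inner product of the exponentials for $\bv$ and $\bv'$ is $e^{\langle\bv,\bv'\rangle}$.
Expanding it in a power series, we get
\[
\bbE_{\z\sim\calN(0,\I)}\big(p_\pi(\z)-p_{\tilde\pi}(\z)\big)^2
=\sum_{i>M}\frac{\|\bbE_\pi\bv^{\otimes i}-\bbE_{\tilde\pi}\bv^{\otimes i}\|_F^2}{i!}
\le4e\,\tau^{2M+2}.
\]
The total variation distance is at most half the square root of this quantity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix: Proof of Upper Bounds}\label{app:upper}

In this appendix we write $t=\kS$, so that $t\le d^{1/10}$ and $t^2\kappa=o(1)$.
We take $\lambda=1/4$.
The first lemma follows the argument of \citet{lounici2008}.

\begin{lem}[Recovery of Target Codes]\label{lem:lasso}
Suppose that all entries of $\widehat\D^\top\widehat\D-\I$ are at most $2\kappa$ in absolute value and that $k\kappa\le1/16$.
If $\a$ is $k$-sparse and $\|\widehat\D^\top(\x-\widehat\D\a)\|_\infty\le\lambda/2$, then $\|\ph_{\widehat\D}(\x)-\a\|_\infty\le3\lambda$.
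\end{lem}

\begin{proof}
Let $\Delta=\ph_{\widehat\D}(\x)-\a$ and $S=\supp(\a)$.
Comparing the LASSO objective at the two points gives
$0\le\frac\lambda2\|\Delta\|_1+\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)$.
Hence $\|\Delta\|_1\le4\|\Delta_S\|_1\le4k\|\Delta\|_\infty$.
The optimality condition gives $\|\widehat\D^\top\widehat\D\Delta\|_\infty\le3\lambda/2$.
Therefore $\|\Delta\|_\infty\le3\lambda/2+2\kappa\|\Delta\|_1\le3\lambda/2+\|\Delta\|_\infty/2$.
\end{proof}

\begin{lem}[Recovery of Source Codes]\label{lem:codes}
Let $3mt\log^2d\le N\le d^{O(1)}$.
A polynomial-time algorithm recovers all $N$ source codes, up to one common signed permutation of the atoms, with probability $1-o(1)$.
\end{lem}

\begin{proof}
Each claim below holds with probability $1-o(1)$, simultaneously for all indices involved.
By incoherence and Gaussian tail bounds, for $i\ne i'$,
\begin{equation}\label{eq:round}
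\|\x_i\|_2=O(\sqrt t),\qquad \langle\x_i,\x_{i'}\rangle=\langle\a_i,\a_{i'}\rangle+o(1),\qquad \langle\bd_j,\x_i\rangle=a_{ij}+o(1).
\end{equation}
So the integers $\langle\a_i,\a_{i'}\rangle$ are obtained by rounding.
Call the first $N_0=\lceil m\log^2d\rceil$ samples anchors, and let $I$ index the next $N_1=\lceil mt\log^2d\rceil$ samples.

No two anchors share three atoms, since the probability of this is at most $N_0^2t^6/m^3=o(1)$.
Hence two anchors $u,v$ satisfy $|\langle\a_u,\a_v\rangle|=1$ if and only if they share exactly one atom.
Every atom is the only shared atom of some pair.
Indeed, by the Chernoff bound it occurs in $\Omega(\log^2d)$ anchors.
If we split these into disjoint pairs, each pair independently shares a further atom with probability at most $t^2/(m-1)\le1/2$.

For each pair $u,v$ sharing exactly one atom, say $j$, the algorithm computes
\[
\tilde\bd:=\frac1{n_1}\sum_{i\in I}\sign\langle\a_u,\a_i\rangle\,{\bf1}[\langle\a_v,\a_i\rangle\ne0]\,\x_i,
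\qquad n_1:=\frac{tN_1}{m}\ge t^2\log^2d,
\]
where $\sign\,0=0$.
The weight of $\x_i$ equals $a_{uj}a_{ij}$ unless $\a_i$ uses two atoms of $\supp(\a_u)\cup\supp(\a_v)$.
The expected number of such exceptions is at most $2N_1t^4/m^2\le d^{-1/3}$.
So there are $O(1)$ exceptions for each of the polynomially many pairs, and they contribute $O(\sqrt t/n_1)$ to $\tilde\bd$.
Apart from this contribution,
\[
a_{uj}\tilde\bd=\frac{|I_j|}{n_1}\bd_j+\frac1{n_1}\sum_{i\in I_j}a_{ij}(\x_i-a_{ij}\bd_j),\qquad I_j:=\{i\in I:a_{ij}\ne0\}.
\]
The Chernoff bound gives $|I_j|/n_1=1+O(\sqrt{\log d/n_1})$.
Given $I_j$, the signs $a_{ij}$ are independent of the vectors $\x_i-a_{ij}\bd_j$, which have norm $O(\sqrt t)$.
By Hoeffding's inequality for vectors, the second term has norm $O(\sqrt{t\log d/n_1})$.
Altogether, $\|a_{uj}\tilde\bd-\bd_j\|_2=o(t^{-1/2})$.

Two estimates belong to the same atom if and only if their inner product exceeds $1/2$ in absolute value, so the algorithm can keep one estimate for each atom.
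By (\ref{eq:round}), rounding $\langle\tilde\bd,\x_i\rangle$ gives $a_{uj}a_{ij}$ for every $i\le N$.
\end{proof}

\begin{proof}[{\bf [Proof of Theorem \ref{thm:main}(i)]}]
We use exactly $N=\lceil N^*\log^2d\rceil$ source samples.
Since $B\ge d$, Lemma \ref{lem:codes} applies.
Let ${\bf X}$ and $\A$ be the matrices of source samples and codes.
With probability $1-o(1)$, the learner can compute, up to a signed permutation, the least squares estimate
\[
\widehat\D:={\bf X}\A^\top(\A\A^\top)^{-1}=:\D^*+\E .
\]
The matrix $\A\A^\top$ is a sum of independent positive semidefinite matrices of norm $t$, and its mean is $(Nt/m)\I$.
By the matrix Chernoff bound (\citet{tropp2012}), its smallest eigenvalue is at least $Nt/(2m)$ except with probability $me^{-N/(8m)}=o(1)$.
Given such an $\A$, for each fixed $\z$ the vector $\E\z$ has independent centered Gaussian entries with a common variance of at most $\theta^2\|\z\|_2^2$, where
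\[
\theta^2:=\frac{2\sigma^2m}{dtN}\le\frac{2}{B^2\log^2d}.
\]
Let $\x=\D^*\a+\bxi$ be a fresh target sample.
With probability $1-o(1)$,
\[
\|\E\|_{1,2}\le2\theta\sqrt d=o(\kappa),\qquad
\|\E\a\|_2\le2\theta B\sqrt d,\qquad
\|\D^{*\top}\E\a\|_\infty=O(\theta B\sqrt{\log d})=o(1).
\]
The first bound gives the condition of Lemma \ref{lem:lasso} on $\widehat\D^\top\widehat\D$.
Since $\x-\widehat\D\a=\bxi-\E\a$ and $B\ge d$, we also have
\[
\|\widehat\D^\top(\x-\widehat\D\a)\|_\infty\le\|\widehat\D^\top\bxi\|_\infty+\|\D^{*\top}\E\a\|_\infty+4\theta^2Bd=o(1).
\]
Thus $\|\ph_{\widehat\D}(\x)-\a\|_\infty\le3/4$, and coordinate $j^*$ of $\ph_{\widehat\D}(\x)$ has sign $y$.
The learner returns the classifier with the smallest training error among the $2m$ classifiers $\pm\sign\,\ph_{\widehat\D}(\x)_j$.
By Hoeffding's inequality, this selection adds $O(\sqrt{\log m/n})=o(1)$ to the error.
\end{proof}

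\begin{proof}[{\bf [Proof of Proposition \ref{prop:nosource}]}]
(a) Take a net of the set of dictionaries with radius $\kappa/(20B\sqrt k)$ in $\|\cdot\|_{1,2}$.
It can be chosen of size $\exp(O(md\log d))$.
The element $\widehat\D$ nearest to $\D^*$ has coherence at most $2\kappa$, and $\|(\D^*-\widehat\D)\a\|_2\le1/20$ for every admissible $\a$.
By Lemma \ref{lem:lasso}, the classifier $\sign\,\ph_{\widehat\D}(\x)_{j^*}$ has error $o(1)$.
Minimizing the training error over the net and the index adds $O(\sqrt{md\log d/n})=o(1)$.

(b) We have $|\langle\bd_{j^*},\D^*\a\rangle-y|\le\kappa\|\a\|_1\le\kappa B\sqrt k\le1/2$.
Hence $y=\sign\langle\bd_{j^*},\x\rangle$ except with probability $e^{-\Omega(d)}$.
So with probability $1-o(1)$, linear programming finds a halfspace consistent with $n=d^2$ samples.
By the Vapnik--Chervonenkis bound, its error is $o(1)$.
\end{proof}

\end{document}
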